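\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\opt}{\mathrm{opt}}

\title{Agnostic Learning with a Margin under Every Logconcave Distribution}
\author{Claude}
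\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how to learn polyhedra with a soft margin $\rho$, from arbitrarily noisy labels and under any unknown isotropic logconcave distribution on $\R^n$, in time $\exp(\poly(\log(n/\eps)/\rho))$. The time does not depend on the number of facets. In fact the learner competes with every measurable set. The main step is an approximation theorem: once a convex program has discarded an $\eps$ fraction of the mass, every bounded function blurred by Gaussian noise of width $\sigma$ is $\eps$-close to a polynomial of degree $\poly(\log(n/\eps)/\sigma)$. Without the discarding step this fails already on the line. The same theorem shows that every isotropic logconcave distribution, blurred by noise of width $1/\polylog(n)$, can be learned in total variation distance in quasipolynomial time.
\end{abstract}

\section{Introduction}

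Under the Gaussian distribution, learning geometric concepts is well understood. Any concept that is stable under noise is close to a low-degree polynomial, so polynomial regression learns it even from arbitrarily corrupted labels \cite{KKMS08}. This is how Klivans, O'Donnell and Servedio \cite{KOS08} learn polyhedra with $k$ facets in time $n^{O(\log k/\eps^4)}$; see \cite{PSW26} for a sharper exponent. A long-standing aim has been to replace the Gaussian by an arbitrary \emph{logconcave} distribution, a class that includes the uniform distribution on every convex body.

Our starting point is the work of Patel and Vempala \cite{PV26}, which followed the distribution-free learner of Alman, Patel and Servedio \cite{APS26} for functions of a few halfspaces. Patel and Vempala observed that for polyhedra with $\poly(n)$ facets, known algorithms took exponential time for structured distributions other than the Gaussian and uniform ones. They introduced a \emph{soft margin}, which charges the learner for the mass lying just outside the polyhedron. They obtained running time $2^{\widetilde O(\sqrt n)}$ for inverse-polynomial margins, under any distribution. Their algorithm needs correct labels, since it samples among halfspaces consistent with a large set of positive examples. We ask whether logconcavity and a soft margin together give the Gaussian behavior: quasipolynomial time with arbitrary labels.

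Agnostic learners for general logconcave distributions have so far treated concepts that depend on few directions. For one halfspace \cite{KKMS08} and for functions of $k$ halfspaces \cite{KKM13}, the exponent of $n$ is at least exponential in $k/\eps$. Diakonikolas, Kane and Ma \cite{DKM26} recently reached error $(1+c)\opt+\eps$ with exponent $\exp(O((k/c)^4))$. The exponent improves to $\poly(k/c)$ for distributions that are smooth relative to a Gaussian \cite{DIKM26}. In the smoothed model of Chandrasekaran, Klivans, Kontonis, Meka and Stavropoulos \cite{CKKMS24}, the learner competes with a concept evaluated on a noisy copy of the input. Their results assume low intrinsic dimension and tails strictly lighter than exponential. Closest to our work, Bizeul and Klartag \cite{BK25b} study regression of general Lipschitz functions under logconcave measures. Their rates are expressed through the rate of polynomial approximation for the measure, and it is this rate that has been missing.

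\paragraph{Lower bounds.}
Plain polynomial regression cannot give the Gaussian behavior. For the density $e^{-|x|}/2$ on the line, the worst-case error in approximating a $1$-Lipschitz function by a polynomial of degree $D$ decays only like $1/\log D$ (see \cite{BK25a}). Nor should one expect polynomial time. Already under the Gaussian, agnostic Statistical Query learners have complexity $n^{\Omega(1/\eps^2)}$ for one halfspace \cite{DKPZ21} and $n^{\widetilde\Omega(\log k)}$ for polyhedra \cite{HSSV22}. In the unsupervised setting, learning a convex body from uniform samples takes $2^{\Omega(\sqrt n)}$ samples \cite{GR09}.

\paragraph{Our work.}
We prove that the failure of polynomial approximation comes from a small part of the distribution, and that this part can be removed using unlabeled samples. After its removal, every logconcave distribution has the approximation properties of the Gaussian, up to a polynomial loss and powers of $\log n$. The removal does not depend on the target. One algorithm therefore handles polyhedra, Lipschitz functions and arbitrary concepts with a margin. It also learns the distribution itself, up to a small blur.

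\subsection{Results}

Call a distribution $\mu$ on $\R^n$ \emph{normalized} if it has a logconcave density and $\E_{X\sim\mu}XX^\top\preceq I$. Isotropic logconcave distributions are normalized, and any logconcave density can be normalized using its empirical mean and covariance. The learner sees independent copies of $(X,Y)$ with $X\sim\mu$. It does not know $\mu$, and nothing is assumed about the label $Y\in\{\pm1\}$. Write $\err(h)=\Pr[h(X)\ne Y]$.

For a Borel set $P$, let $f_P$ be $+1$ on $P$ and $-1$ elsewhere. Its \emph{soft margin} is
\[
\eta(\rho,P):=\Pr[X\notin P\text{ and }\dist(X,P)\le\rho].
\]
Throughout, $\rho,\sigma,\eps\in(0,1/6)$. All algorithms succeed with probability at least $0.9$.

\begin{theorem}\label{thm:margin}
There is an algorithm that, for every normalized $\mu$, runs in time $\exp(\poly(\log(n/\eps)/\rho))$ and outputs a polynomial threshold function $h$ with
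\[
\err(h)\le\inf_P\big(\err(f_P)+\eta(\rho,P)\big)+\eps,
\]
where $P$ ranges over all Borel subsets of $\R^n$.
\end{theorem}

For a polyhedron, $\eta(\rho,P)$ is at most the soft margin of \cite{PV26}, once we account for the fact that they divide distances by the radius of the support. For $\rho=1/\polylog(n)$ we thus obtain their error guarantee in quasipolynomial time, with label noise and with any number of facets. In two natural cases the margin term disappears.

\begin{corollary}\label{cor:nomargin}
Let $\opt$ be the least error of a concept in the class below. One can learn to error $\opt+\eps$:
\begin{enumerate}
\item[(a)] Boolean functions of $k$ halfspaces, under any isotropic logconcave distribution, in time $\exp(\poly(k\log n/\eps))$;
\item[(b)] Boolean functions of $m$ polyhedra with $k$ facets each, under any normalized density $e^{-V}$ with $V\in C^2(\R^n)$ and $\nabla^2V\preceq\beta I$, in time $\exp(\poly(\beta m\log(nk)/\eps))$.
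\end{enumerate}
\end{corollary}

Part (b) assumes no strong convexity. It covers, for example, any logconcave distribution after a Gaussian perturbation of width $\beta^{-1/2}$. Theorem~\ref{thm:margin} follows from the first part of our next result, which solves the smoothed problem of \cite{CKKMS24} for the class of all functions. Here and below, $G$ is an independent standard Gaussian vector.

\begin{theorem}\label{thm:smoothed}
Let $\mu$ be normalized.
\begin{enumerate}
\item[(a)] In time $\exp(\poly(\log(n/\eps)/\sigma))$ one can find a polynomial threshold function $h$ with
\[
\err(h)\le\inf_{f:\R^n\to\{\pm1\}}\Pr[f(X+\sigma G)\ne Y]+\eps.
\]
\item[(b)] For labels in $[-1,1]$ and $L\ge1$, in time $\exp(\poly(L\log n/\eps))$ one can find a predictor whose mean squared error is at most $\eps$ more than that of the best $L$-Lipschitz function.
\end{enumerate}
\end{theorem}

All of these rest on an approximation theorem. Put $T_\sigma g(x)=\E\,g(x+\sigma G)$ and $\|g\|_\sigma=(\E\,g(X+\sigma G)^2)^{1/2}$.

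\begin{theorem}\label{thm:approx}
From samples of a normalized $\mu$, one can compute in time $\exp(\poly(\log(n/\eps)/\sigma))$ a weight $\omega:\R^n\to[0,1]$ with $\E\,\omega(X)\ge1-3\eps$ and the following property. For every $g$ with $\|g\|_\sigma<\infty$, some polynomial $p$ satisfies
\[
\E\big[\omega(X)\,|T_\sigma g(X)-p(X)|\big]\le\eps\|g\|_\sigma,
\qquad
\deg p\le D=O\Big(\big(\sigma^{-2}\log(1/\eps)\big)^{15}\log^{27}n\Big).
\]
\end{theorem}

We have not optimized the exponents. Because the degree is polylogarithmic in $1/\eps$, we can afford error $1/\poly(n)$. This is accurate enough to learn the distribution itself.

\begin{theorem}\label{thm:density}
From samples of any normalized $\mu$, one can construct a sampler whose output is within total variation distance $\eps$ of $\mu*N(0,\sigma^2I)$. Both the construction and the sampler take time $\exp(\poly(\log(n/\eps)/\sigma))$.
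\end{theorem}

So the lower bound of \cite{GR09} does not survive a blur of width $1/\polylog(n)$, however complicated the isotropic convex body is.

\paragraph{What is not proved.}
Our exponent is polynomial in $1/\rho$, whereas that of \cite{PV26} depends only on $\log(1/\rho)$ and holds for all distributions. In particular, we do not reach error $\opt+\eps$ for polyhedra with $\poly(n)$ facets under logconcave densities with sharp boundaries. For the uniform distribution on an isotropic cube, the subcube scaled by $1-1/n$ has constant soft margin until $\rho$ falls to about $1/n$.

\subsection{Technical Overview}

\subsubsection{Overview of Theorem~\ref{thm:approx}}

By duality, we must show that a bounded function $h$ orthogonal to all polynomials of degree at most $D$ is nearly invisible through noise. That is,
\[
H(s)=\E\Big[\E\big[h(X)\mid X+\sqrt s\,G\big]^2\Big]
\]
should be tiny at $s=\sigma^2$. Orthogonality gives information only at the other end: $H(s)=O(s^{-D-1})$ as $s\to\infty$.

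We connect the two ends through the \emph{frequency} $-sH'(s)/H(s)$, in the spirit of unique continuation for the heat equation \cite{Poon96}. Klartag and Putterman \cite{KP23} proved that $\log H$ is convex for logconcave measures, a fact also used in \cite{KL22}. Hence if $H(\sigma^2)>\eps^2$, then $H(s)\ge e^{-\lambda s}$ for all larger $s$, where $\lambda=2\sigma^{-2}\log(1/\eps)$. Their computation contains a curvature term, which we keep. It shows that the frequency almost stops growing once the covariance of $X$ given $X+\sqrt s\,G$ is much smaller than $s$. If this holds for $s\ge s_0$, the frequency stays $O(\lambda s_0)$, and so $D=O(\lambda s_0)$.

Stochastic localization does bound this covariance, except with probability $e^{-s/\polylog n}$. But we must compare that probability with $H(s)$, which may be as small as $e^{-\lambda s}$. The function $h$ could therefore live on the exceptional event. For exponential tails this really happens.

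We first remove such tails. A single convex program gives a logconcave weight after which every tilt $e^{v\cdot x}$ with $|v|\le R$ has covariance at most $\poly(R,\log n)$. The central step is to show that a typical posterior inherits this property, for all $|v|\le R$ at once. Concentration then improves the exceptional probability to $e^{-\Omega(Rs/\sqrt{\log n})}$, which is enough when $R\gg\lambda\sqrt{\log n}$.

There are far too many tilts for a union bound, so we use a decoupling argument. Suppose a typical observation has a bad tilt $v$, which may depend on it arbitrarily. This tilt stays bad after a second, more informative observation. However, when seen through the noise of the second observation, $v$ is almost independent of everything else. We may then replace it by an independent copy. A tilt chosen independently is harmless after filtering, which gives a contradiction.

\subsubsection{Overview of Theorems~\ref{thm:margin} and~\ref{thm:density}}

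Weighted polynomial regression turns Theorem~\ref{thm:approx} into Theorem~\ref{thm:smoothed}. The law of $X$ given $X+\sigma G$ has Gaussian concentration at scale $\sigma$. So it cannot put noticeable mass both on $P$ and at distance $\rho\gg\sigma$ from $P$, and Theorem~\ref{thm:margin} follows. For Theorem~\ref{thm:density}, we show that posterior means are exponentially close to functions of the form $T_\sigma g$. We learn them by regression and run a diffusion sampler.

\section{Preliminaries}

\textbf{Notation.} We assume $n\ge3$ and use natural logarithms. The letters $C,c$ denote positive universal constants. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_\HS$ for the Euclidean norm of a tensor, and $\|\cdot\|_2$ for the $L_2$ norm of a random variable. The density of $N(0,sI)$ is $\varphi_s$, and $X_s=X+\sqrt s\,G$. The map $\clip$ is the projection of $\R$ onto $[-1,1]$. All functions are Borel. Running times count samples and real arithmetic operations.

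\subsection{Logconcave Distributions}

The Poincar\'e constant $C_P(\pi)$ is the least number such that $\Var_\pi F\le C_P(\pi)\,\E_\pi|\nabla F|^2$ for all locally Lipschitz $F$. The following facts are standard \cite{BGL14,Led01,LV07}.

\begin{fact}\label{fact:basic}
\begin{enumerate}
\item[(i)] Products, marginals and convolutions of logconcave functions are logconcave. A real logconcave variable $S$ has a logconcave tail function, has density at most $(\Var S)^{-1/2}$, and satisfies $\E S^4\le C(\E S^2)^2$.
\item[(ii)] If $C_P(\pi)\le\psi^2$ and $F$ is $1$-Lipschitz, then $\E_\pi e^{(F-\E F)/\psi}\le3$. The Poincar\'e constant is subadditive under convolution.
\item[(iii)] If the density of $\pi$ is $e^{-t|x|^2/2}$ times a logconcave function, then $C_P(\pi)\le1/t$, and $\pi(A)\pi(B)\le e^{-t\dist(A,B)^2/4}$ for all sets $A,B$.
\end{enumerate}
\end{fact}

We also use two deeper results.

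\begin{theorem}[Klartag \cite{Kla23}]\label{thm:kls}
There is a constant $C_0\ge1$ such that every logconcave $\pi$ on $\R^n$ has $C_P(\pi)\le C_0\log n\cdot\|\Cov\pi\|$.
\end{theorem}

We fix $\psi:=\sqrt{2C_0\log n}$, so that $C_P(\pi)\le\psi^2$ whenever $\pi$ is logconcave and $\Cov\pi\preceq2I$.

\begin{theorem}[Eldan and Lehec \cite{EL14}, with Theorem~\ref{thm:kls}; see {\cite[Theorem 1.5]{BK25c}}]\label{thm:el}
If $Z$ is isotropic and logconcave in $\R^n$ and $N$ is a seminorm, then $\E N(Z)\le C\log n\cdot\E N(G)$.
\end{theorem}

\subsection{Stochastic Localization}

Let $\pi_{t,\theta}$ be the probability measure proportional to $e^{\theta\cdot x-t|x|^2/2}\pi(dx)$, and let $A_\pi(t,\theta)$ be its covariance. If $\pi$ has compact support, $A_\pi$ is continuous in $(t,\theta)$. Let $X\sim\pi$, let $W$ be an independent Brownian motion, and put
\[
\theta_t=tX+W_t .
\]
The law of $X$ given $(\theta_u)_{u\le t}$ is $\pi_{t,\theta_t}$. This is Eldan's process \cite{Eld13}, in the form given in \cite{KP23}. Note that $(X,s\theta_{1/s})$ has the law of $(X,X_s)$. The next estimate is well known for isotropic measures \cite[Proposition 2.3]{BK25c}. Appendix~\ref{app:stable} proves the version we need.

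\begin{lemma}\label{lem:stable}
Let $\pi$ be logconcave and compactly supported, with $\|\Cov\pi\|\le a$. If $t\le c/(a\log^2n)$, then $\|A_\pi(t,\theta_t)-\Cov\pi\|\le a/4$ with probability at least $0.99$.
\end{lemma}

\section{Polynomial Approximation after Filtering}

This section proves Theorem~\ref{thm:approx}. The filter will enforce the following property.

\begin{definition}[Tame Distribution]
A logconcave distribution $\nu$ is \emph{$(R,r)$-tame} if it has compact support, $\Cov\nu\preceq2I$, and $\|A_\nu(0,v)\|\le r$ for all $|v|\le R$.
\end{definition}

\subsection{A Filtering Algorithm}

For even $q$, view a tensor of order $q$ over $\R^n$ as an $n^{q/2}\times n^{q/2}$ matrix. Let $\mathcal M$ be the set of fully symmetric tensors $M$ that, as matrices, are positive semidefinite with trace at most $2$. Put $Q_M(x)=\langle M,x^{\otimes q}\rangle$. These are the pseudo-moment tensors used in robust estimation \cite{HL18,KSS18}. The idea of controlling them by comparison with a Gaussian comes from \cite{DHPT25}.

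\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1:} \textsc{Filter}$(\mu,R,\eps)$\\
\textbf{Input:} Samples from a normalized $\mu$, and a radius $R\ge\log(3/\eps)$.\\
\textbf{Output:} A logconcave weight $\omega:\R^n\to[0,1]$.
\begin{enumerate}
\item For a large constant $C_1$, let $q$ be the least even integer with $\sqrt q\ge40C_1R\log n$. Set $b=C_1\sqrt q\log n$ and $\tau=(\eps/n)^q$.
\item For $M\in\mathcal M$ define
\[
\omega_M(x)=\mathbf 1\big[|x|^2\le n/\eps\big]\,e^{-Q_M(x)/b^q},
\qquad
\Psi(M)=\E\,\omega_M(X)+\tr M .
\]
\item Using an empirical estimate of $\Psi$, find $M\in\mathcal M$ with $\Psi(M)\le\min_{\mathcal M}\Psi+\tau/2$.
\item Return $\omega=\omega_M$.
\end{enumerate}
\end{minipage}}
\end{center}

The analysis has three parts.

\begin{lemma}\label{lem:filter}
\textsc{Filter} runs in time $(n/\eps)^{O(R^2\log^2n)}$. With probability $0.99$ we have $\E\,\omega(X)\ge1-3\eps$, and the probability measure $\nu\propto\omega\mu$ is $(R,r)$-tame with $r=O(R^2\log^4n)$.
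\end{lemma}

\begin{lemma}\label{lem:persist}
Let $X\sim\nu$, where $\nu$ is $(R,r)$-tame and $R,r\ge1$. For all $s\ge s_0:=CR^6r^4\log^4n$,
\[
\Pr\big[\|\Cov(X\mid X_s)\|>4r\big]\le3e^{-(R-1)s/\psi}.
\]
\end{lemma}

\begin{lemma}\label{lem:freq}
Let $X\sim\nu$, where $\nu$ is logconcave with compact support. Let $\lambda,r\ge1$ and $s_0\ge8r$, and suppose that
\begin{equation}\label{eq:tail}
\Pr\big[\|\Cov(X\mid X_s)\|>4r\big]\le3e^{-(\lambda+1)s}\qquad\text{for all }s\ge s_0 .
\end{equation}
If $|h|\le1$ and $h$ is orthogonal in $L_2(\nu)$ to all polynomials of degree at most $D=\lceil8\lambda s_0\rceil$, then
\[
\E\big[\E[h(X)\mid X_{\sigma^2}]^2\big]\le e^{-\lambda\sigma^2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Set $\lambda=2\sigma^{-2}\log(1/\eps)$ and $R=1+\psi(\lambda+1)$, and run \textsc{Filter}. By Lemmas~\ref{lem:filter} and~\ref{lem:persist}, the measure $\nu$ satisfies \eqref{eq:tail} with $s_0=O(R^{14}\log^{20}n)$. So Lemma~\ref{lem:freq} applies with $D=O(\lambda^{15}\log^{27}n)$.

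By duality, the $L_1(\nu)$ distance from $T_\sigma g$ to the polynomials of degree at most $D$ equals the supremum of $\E_\nu[h\,T_\sigma g]$ over all $|h|\le1$ orthogonal to them. Let $z=\E_\mu\omega\le1$, so that $\nu\le\mu/z$. For any such $h$, Cauchy--Schwarz gives
\[
\E_\nu[h\,T_\sigma g]
=\E_\nu\big[\E[h(X)\mid X_{\sigma^2}]\;g(X_{\sigma^2})\big]
\le e^{-\lambda\sigma^2/2}z^{-1/2}\|g\|_\sigma
=\eps z^{-1/2}\|g\|_\sigma .
\]
Multiplying by $z$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:filter}}

\emph{Running time.} The function $\Psi$ and its empirical version are convex and $(n/\eps)^{O(q)}$-Lipschitz on a bounded convex set of dimension at most $n^q$. By Hoeffding's inequality and a net, $(n/\eps)^{O(q)}$ samples estimate $\Psi$ uniformly to within $\tau/6$, with probability $0.99$. The ellipsoid method minimizes the estimate to within $\tau/6$ in time $(n/\eps)^{O(q)}$.

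\medskip\noindent\emph{Little mass is removed.} We claim that $N=(Q_M/2)^{1/q}$ is a seminorm. Apply Cauchy--Schwarz for the matrix $M$ to the vectors $x^{\otimes q/2}$ and $x^{\otimes(q/2-1)}\otimes w$. Since $M$ is fully symmetric, this gives
\[
(1-1/q)\,(\partial_wQ_M)^2\le Q_M\,\partial_w^2Q_M .
\]
Thus $\partial_w^2N\ge0$ wherever $N>0$. As $N$ is continuous, nonnegative and absolutely homogeneous, the claim follows. Also $N(x)\le|x|$, so $N$ is $1$-Lipschitz.

Wick's formula gives $\E Q_M(G)=(q-1)!!\,\tr M$, and hence $\E N(G)\le\sqrt q$. Write $X=\E X+\Sigma^{1/2}Z$ with $Z$ isotropic, $\Sigma\preceq I$ and $|\E X|\le1$. By Jensen's inequality, $\E N(\Sigma^{1/2}G)\le\E N(G)$. Theorem~\ref{thm:el} therefore gives $\E N(X)\le C\sqrt q\log n\le b/4$. By Fact~\ref{fact:basic}(ii),
\[
\Pr[N(X)>b/2]\le3e^{-b/(4\psi)}\le\eps .
\]
By Markov's inequality, $\Pr[|X|^2>n/\eps]\le\eps$. Outside these two events, $\omega(X)\ge1-2^{1-q}\ge1-\eps$. So $\E\,\omega\ge1-3\eps\ge1/2$. It follows that $\nu\le2\mu$ and $\E_\nu XX^\top\preceq2I$. The measure $\nu$ has compact support, and it is logconcave because $Q_M=2N^q$ is convex.

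\medskip\noindent\emph{Moments are small.} Fix a unit vector $w$. Since $\tr M\le\Psi(M)\le\Psi(0)+\tau/2\le1+\tau/2$, the tensor $M+\tau w^{\otimes q}$ lies in $\mathcal M$. On the support of $\omega$, the quantity $y=\tau(w\cdot x)^q/b^q$ lies in $[0,\sqrt\tau]$, so $e^{-y}\le1-y+\tau/2$. Near-optimality of $M$ gives
\[
-\frac\tau2\le\Psi(M+\tau w^{\otimes q})-\Psi(M)
\le-\frac{\tau}{b^q}\,\E\big[\omega(X)(w\cdot X)^q\big]+\frac\tau2+\tau .
\]
Hence $\E_\nu(w\cdot X)^q\le4b^q$.

\medskip\noindent\emph{Tilts have small covariance.} We have $\nu(w\cdot X\ge-2)\ge1/2$ and $\nu(w\cdot X\ge8b)\le4\cdot8^{-q}$. The tail function is logconcave, so for all $y\ge0$ and all unit vectors $w$,
\begin{equation}\label{eq:steep}
\nu(w\cdot X\ge8b+y)\le\big(8^{1-q}\big)^{y/(8b+2)}\le e^{-qy/(10b)}\le e^{-4Ry}.
\end{equation}
Let $|v|\le R$. Then \eqref{eq:steep} gives $\E_\nu e^{2v\cdot X}\le2e^{16Rb}$, and Jensen's inequality gives $\E_\nu e^{v\cdot X}\ge e^{-2Rb}$. So $\E_\nu(d\nu_{0,v}/d\nu)^2\le2e^{20Rb}$. By Cauchy--Schwarz and \eqref{eq:steep},
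\[
\nu_{0,v}(|w\cdot X|\ge13b+y)\le\big(2e^{20Rb}\cdot2e^{-4R(5b+y)}\big)^{1/2}=2e^{-2Ry}.
\]
Thus $\|A_\nu(0,v)\|\le(14b)^2=O(R^2\log^4n)$. \qed

\subsection{Proof of Lemma~\ref{lem:persist}}

Write $A=A_\nu$ and let $\theta_t=tX+W_t$ be the localization process of $\nu$. For a small constant $c_1$, set
\[
\alpha=\frac{c_1}{R^2r^2\log^2n},\qquad s_0=\frac{200R^2}{\alpha^2}.
\]
Fix $s\ge s_0$ and put $t=1/s$, so that $t\le\alpha/2$. Our first claim is that Lemma~\ref{lem:stable} still holds for a tilted measure when the observation is generated by the untilted one.

\begin{claim}\label{cl:shift}
Let $\pi$ be logconcave with compact support, let $|v|\le R$, and suppose $\|A_\pi(0,\kappa v)\|\le4r$ for all $\kappa\in[0,1]$. Let $\zeta=uZ+\sqrt u\,G$, where $Z\sim\pi$ and $0<u\le2\alpha$. Then with probability at least $0.98$,
\[
\|A_\pi(u,\zeta+v)-A_\pi(0,v)\|\le r .
\]
\end{claim}

\begin{proof}
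Suppose first that $Z$ is drawn from $\pi_{0,v}$. Then Lemma~\ref{lem:stable}, applied to $\pi_{0,v}$ with $a=4r$, gives the conclusion with probability $0.99$. It remains to compare the two laws of $\zeta$. For $1$-Lipschitz $F$, Theorem~\ref{thm:kls} yields
\[
\Big|\frac{d}{d\kappa}\E_{\pi_{0,\kappa v}}F\Big|
=\big|\Cov_{\pi_{0,\kappa v}}(F(Z),v\cdot Z)\big|
\le4Rr\sqrt{C_0\log n}.
\]
By Kantorovich duality, some coupling of $\pi$ and $\pi_{0,v}$ has expected distance at most this bound. We also have $\TV(N(uz,uI),N(uz',uI))\le\sqrt u\,|z-z'|$. So the two laws of $\zeta$ are within $0.01$ in total variation when $c_1$ is small.
\end{proof}

The second claim is the decoupling step. It assumes no regularity of the map $v$.

\begin{claim}\label{cl:decouple}
Let $v:\R^n\to\R^n$ satisfy $|v|\le R$, and let $\theta_t'$ be a copy of $\theta_t$ independent of $(X,W)$. Then
\[
\TV\big(\theta_{2\alpha}+v(\theta_t),\ \theta_{2\alpha}+v(\theta_t')\big)\le0.1 .
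\]
\end{claim}

\begin{proof}
Write
\[
\theta_{2\alpha}+v(\theta_t)=\theta_\alpha+\alpha X+U,
\qquad U=v(\theta_t)+W_{2\alpha}-W_\alpha .
\]
Replacing $U$ by an independent copy produces the law of $\theta_{2\alpha}+v(\theta_t')$. So it suffices to show that $U$ is nearly independent of $(\theta_\alpha,X)$.

The Brownian bridge decomposition gives $\theta_t=(t/\alpha)\theta_\alpha+\varsigma\xi$. Here $\varsigma^2=t(1-t/\alpha)\ge t/2$, and $\xi$ is a standard Gaussian vector independent of $(\theta_\alpha,X,W_{2\alpha}-W_\alpha)$. So given $\theta_\alpha=z$ and $X$, the vector $U$ has density
\[
k_z(w)=\int\varphi_\alpha(w-v(\theta))\,\varphi_{\varsigma^2}\big(\theta-(t/\alpha)z\big)\,d\theta ,
\]
which does not depend on $X$. Fix $z$ and work conditionally on $\theta_\alpha=z$. Differentiating the second factor gives
\[
\nabla_zk_z(w)=\frac{t}{\alpha\varsigma}\,k_z(w)\,\E[\xi\mid U=w].
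\]
The squared norm of the mean of a measure is at most twice its relative entropy to $N(0,I)$. Hence, with $\mathrm{MI}$ denoting mutual information,
\[
\E\big|\E[\xi\mid U]\big|^2\le2\,\mathrm{MI}(\xi;U)
\le2\,\E\,\mathrm{KL}\big(N(v(\theta_t),\alpha I)\,\big\|\,N(0,\alpha I)\big)\le R^2/\alpha .
\]
Consequently, for every $z$,
\[
\int\big|\nabla_z\sqrt{k_z(w)}\big|^2dw
=\frac{t^2}{4\alpha^2\varsigma^2}\,\E\big|\E[\xi\mid U]\big|^2\le\frac{tR^2}{2\alpha^3}.
\]

By Fact~\ref{fact:basic}(ii), the law of $\theta_\alpha$ has Poincar\'e constant at most $\alpha^2\psi^2+\alpha\le2\alpha$. Apply the Poincar\'e inequality to $z\mapsto\sqrt{k_z(w)}$ and integrate over $w$. For independent copies $z,z'$ of $\theta_\alpha$, this gives
\[
\E\,\TV(k_z,k_{z'})^2\le\E\int\big(\sqrt{k_z}-\sqrt{k_{z'}}\big)^2\le\frac{2tR^2}{\alpha^2}\le0.01 .
\]
The unconditional density of $U$ is $\E_{z'}k_{z'}$. By convexity, the joint law of $(\theta_\alpha,X)$ and $U$ is within $\E\,\TV(k_z,k_{z'})\le0.1$ of the product of the two marginals.
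\end{proof}

We can now show that a typical posterior is controlled under all tilts at once.

\begin{claim}\label{cl:typical}
Let $\mathcal G=\{\theta:\|A(t,\theta+v)\|\le4r\text{ for all }|v|\le R\}$. Then $\Pr[\theta_t\in\mathcal G]\ge1/2$.
\end{claim}

\begin{proof}
Suppose not. Let $\mathcal B$ be the set of $\theta\notin\mathcal G$ with $\|A(t,\theta)\|\le2r$. By Lemma~\ref{lem:stable}, $\Pr[\theta_t\in\mathcal B]\ge0.49$. For $\theta\in\mathcal B$, let $v(\theta)$ be the lexicographically first among the shortest vectors $v$ with $\|A(t,\theta+v)\|=4r$. By continuity, $|v(\theta)|\le R$, and $\|A(t,\cdot)\|\le4r$ on the segment from $\theta$ to $\theta+v(\theta)$. For $\theta\notin\mathcal B$, put $v(\theta)=0$.

Condition on a value $\theta_t\in\mathcal B$. The increment $\theta_{2\alpha}-\theta_t$ has the law of $\zeta$ in Claim~\ref{cl:shift}, with $\pi=\nu_{t,\theta_t}$ and $u=2\alpha-t$. Applying that claim and averaging gives
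\[
\Pr\big[\|A(2\alpha,\theta_{2\alpha}+v(\theta_t))\|\ge3r\big]\ge0.49\cdot0.98>0.48 .
\]
Next condition on an independent copy $\theta_t'$, and apply Claim~\ref{cl:shift} with $\pi=\nu$ and $u=2\alpha$. Tameness gives $\|A(0,\kappa v(\theta_t'))\|\le r$ for $\kappa\in[0,1]$, so
\[
\Pr\big[\|A(2\alpha,\theta_{2\alpha}+v(\theta_t'))\|\ge3r\big]\le0.02 .
\]
These two bounds contradict Claim~\ref{cl:decouple}.
\end{proof}

To finish, write $\theta_t=tX+\sqrt t\,G$ and let $F=\dist(\theta_t,\mathcal G)$. If $\|A(t,\theta_t)\|>4r$, then $F\ge R$. Since $\Pr[F=0]\ge1/2$,
\[
\tfrac12(\E F)^2\le\Var F\le t^2\psi^2+t\le\tfrac18 ,
\]
and so $\E F\le1/2$. The variable $F$ is $\sqrt t$-Lipschitz in $G$ and $t$-Lipschitz in $X$. Put $\kappa=1/(t\psi)=s/\psi$. Gaussian concentration in $G$, followed by Fact~\ref{fact:basic}(ii) in $X$, gives
\[
\E\,e^{\kappa(F-\E F)}\le3e^{\kappa^2t/2}\le3e^{\kappa/2}.
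\]
By Markov's inequality, $\Pr[F\ge R]\le3e^{-\kappa(R-1)}$. \qed

\subsection{Proof of Lemma~\ref{lem:freq}}

Let $\nu_s=e^{-V_s}$ be the density of $X_s$, and let $u_s(y)=\E[h(X)\mid X_s=y]$. Differentiating gives
\[
\nabla^2V_s(y)=\frac Is-\frac{\Cov(X\mid X_s=y)}{s^2},
\qquad
\nabla u_s(y)=\frac{\Cov(h(X),X\mid X_s=y)}{s}.
\]
By Fact~\ref{fact:basic}(iii), the conditional covariance of $X$ is at most $sI$. So $\nabla^2V_s\succeq0$ and $|\nabla u_s|^2\le1/s$. Define
\[
H(s)=\int u_s^2\,\nu_s,\qquad
J(s)=\int|\nabla u_s|^2\,\nu_s,\qquad
K(s)=\int\langle\nabla^2V_s\,\nabla u_s,\nabla u_s\rangle\,\nu_s\ge0 .
\]
Suppose for contradiction that $H(\sigma^2)>e^{-\lambda\sigma^2}$. Gaussian convolution is injective, so $H(s)>0$ for all $s>0$.

\medskip\noindent\emph{A differential inequality.} We recall the computation of \cite{KP23}. Since $\nu$ has compact support, all spatial derivatives of $u_s$ are bounded, $\nabla V_s$ grows linearly, and $\nu_s$ has Gaussian tails. This justifies the integrations by parts below.

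Both $\nu_s$ and $u_s\nu_s$ solve $\partial_s=\Delta/2$. Hence $\partial_su_s=\mathcal Du_s$, where $\mathcal D=\Delta/2-\nabla V_s\cdot\nabla$, and
\[
\frac d{ds}\int F_s\,\nu_s=\int(\partial_sF_s-\mathcal DF_s)\,\nu_s .
\]
Taking $F_s=u_s^2$ and then $F_s=|\nabla u_s|^2$ gives
\[
H'=-J,\qquad J'=-\int\|\nabla^2u_s\|_\HS^2\,\nu_s-2K .
\]
Let $\mathcal L=\Delta-\nabla V_s\cdot\nabla$, so that $J=-\int u_s\,\mathcal Lu_s\,\nu_s$. Bochner's formula and Cauchy--Schwarz give
\[
\int\|\nabla^2u_s\|_\HS^2\,\nu_s+K=\int(\mathcal Lu_s)^2\,\nu_s\ge J^2/H .
\]
Thus the decay rate $\Lambda=J/H=-(\log H)'$ satisfies
\begin{equation}\label{eq:rate}
\Lambda'\le-K/H\le0 .
\end{equation}
Since $H\le1$, we get $\sigma^2\Lambda(\sigma^2)\le\int_0^{\sigma^2}\Lambda\le\lambda\sigma^2$. Therefore
\begin{equation}\label{eq:lower}
\Lambda(s)\le\lambda\quad\text{and}\quad H(s)\ge e^{-\lambda s}\qquad\text{for all }s\ge\sigma^2 .
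\end{equation}

\medskip\noindent\emph{The frequency is bounded.} Let $s\ge s_0$. Outside the event in \eqref{eq:tail}, we have $\nabla^2V_s\succeq(1/s-4r/s^2)I$. On that event we use $\nabla^2V_s\succeq0$ and $|\nabla u_s|^2\le1/s$. This gives
\[
K\ge\Big(\frac1s-\frac{4r}{s^2}\Big)J-\frac{3e^{-(\lambda+1)s}}{s^2}.
\]
By \eqref{eq:rate} and \eqref{eq:lower}, the frequency $\Phi(s)=s\Lambda(s)$ satisfies
\[
\Phi'\le\frac{4r}{s^2}\,\Phi+\frac{3e^{-s}}{s}.
\]
Gr\"onwall's inequality gives $\Phi(s)\le e^{4r/s_0}(\lambda s_0+3)\le D$ for all $s\ge s_0$. Integrating $(\log H)'=-\Phi/s$, we obtain
\begin{equation}\label{eq:slow}
H(s)\ge H(s_0)\,(s_0/s)^D .
\end{equation}

\medskip\noindent\emph{Orthogonality forces faster decay.} Suppose $|X|\le B$, and let $s\ge1$. Put
\[
e_s(z,x)=\exp\big(s^{-1/2}z\cdot x-s^{-1}|x|^2/2\big),\qquad E(z)=\exp\big(B|z|+B^2/2\big).
\]
The substitution $y=\sqrt s\,z$ gives
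\[
H(s)=\int\frac{\big(\E[h(X)\,e_s(z,X)]\big)^2}{\E\,e_s(z,X)}\,\varphi_1(z)\,dz .
\]
In the power series of $e_s$, the coefficient of $s^{-j/2}$ is a polynomial of degree $j$ in $x$. The terms with $j\le D$ vanish against $h$. The remaining terms total at most $s^{-(D+1)/2}E(z)$ in absolute value. The denominator is at least $1/E(z)$. Hence $H(s)\le s^{-D-1}\int E^3\varphi_1$, which contradicts \eqref{eq:slow} as $s\to\infty$. \qed

\section{Learning under Logconcave Distributions}

\subsection{Regression after Filtering}

For $a\in\R$ and $y\in[-1,1]$, we use the two losses
\[
\ell_1(a,y)=|a-y|,\qquad\ell_2(a,y)=\int_y^a(\clip(z)-y)\,dz .
\]
Both are nonnegative, convex and $2$-Lipschitz in $a$, and both satisfy $\ell(\clip(a),y)\le\min\{\ell(a,y),2\}$. For $|a|\le1$, we have $\ell_2(a,y)=(a-y)^2/2$. The algorithm is a weighted form of the regression in \cite{KKMS08}.

\begin{center}
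\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 2:} \textsc{FilteredRegression}$(\ell,\sigma,\eps)$\\
\textbf{Input:} Examples $(X,Y)$ with normalized marginal and $|Y|\le1$, and a loss $\ell\in\{\ell_1,\ell_2\}$.\\
\textbf{Output:} A predictor $\widehat F:\R^n\to[-1,1]$.
\begin{enumerate}
\item Obtain $\omega$ and $D$ from Theorem~\ref{thm:approx}, with accuracy $\eps'=\eps/1000$.
\item Draw $\poly(n^D/\eps)$ fresh examples. Let $\widehat\E$ denote the average over them.
\item Among polynomials $p$ of degree at most $D$ with $\widehat\E[\omega|p|]\le4$, find $\widehat p$ minimizing $\widehat\E[\omega(X)\,\ell(p(X),Y)]$ to within $\eps'$.
\item Return $\widehat F=\clip\circ\,\widehat p$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{lemma}\label{lem:regress}
\textsc{FilteredRegression} runs in time $\exp(\poly(\log(n/\eps)/\sigma))$. With probability $0.95$,
\[
\E\,\ell(\widehat F(X),Y)\le\inf_{\|g\|_\sigma\le3}\E\,\ell(T_\sigma g(X),Y)+\eps .
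\]
\end{lemma}

\begin{proof}
Step 3 is a bounded convex program in the weighted values of $p$ on the sample, which gives the running time. Fix $g$ within $\eps'$ of the infimum, and let $p^*$ be its approximant from Theorem~\ref{thm:approx}. With probability $0.95$, the filter succeeds and the following all hold.
\begin{itemize}
\item $\widehat\E[\omega|p^*-T_\sigma g|]\le300\eps'$, by Markov's inequality.
\item The empirical means of $\omega$, $|T_\sigma g|$ and $\ell(T_\sigma g,Y)$ are within $\eps'$ of their expectations, by Chebyshev's inequality.
\item The empirical loss of every clipped polynomial of degree at most $D$ is within $\eps'$ of its true loss, since this class has pseudo-dimension at most $(n+1)^D$ \cite{AB99}.
\end{itemize}
Then $p^*$ is feasible in Step 3, and
\[
\E\,\ell(\widehat F,Y)
\le\widehat\E[\omega\,\ell(\widehat p,Y)]+9\eps'
\le\widehat\E[\omega\,\ell(p^*,Y)]+10\eps'
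\le\E\,\ell(T_\sigma g,Y)+611\eps' .\qedhere
\]
\end{proof}

Running the algorithm $O(\log(1/\delta))$ times and validating on fresh examples lowers the failure probability to $\delta$.

\subsection{Proofs of Theorems~\ref{thm:margin} and~\ref{thm:smoothed}}

\begin{proof}[Proof of Theorem~\ref{thm:smoothed}]
(a) Use $\ell_1$. For Boolean $f$ and $Y$ we have $\E|T_\sigma f(X)-Y|=2\Pr[f(X+\sigma G)\ne Y]$. If $\tau$ is uniform in $[-1,1]$, the expected error of $\sign(\widehat p-\tau)$ is $\frac12\E|\widehat F(X)-Y|$. So by Lemma~\ref{lem:regress}, some threshold has error at most the infimum plus $\eps/2$. Choosing the best threshold on $O(\eps^{-2})$ fresh examples loses at most $\eps/2$ more.

(b) Use $\ell_2$ with accuracy $\eps/4$ and $\sigma=\eps/(8L)$. Let $F$ be $L$-Lipschitz; after clipping, we may assume $|F|\le1$. Put $g(y)=\E[F(X)\mid X_{\sigma^2}=y]$. By Jensen's inequality and Fact~\ref{fact:basic}(iii),
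\[
\|F(X)-T_\sigma g(X)\|_2\le\|F(X)-g(X_{\sigma^2})\|_2\le L\sigma .
\]
Lemma~\ref{lem:regress} now gives $\E(\widehat F-Y)^2\le\E(F-Y)^2+4L\sigma+\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Let $\sigma=\rho/\sqrt{8\log(2/\eps)}$, and let $\pi_y$ be the law of $X$ given $X_{\sigma^2}=y$. Fix $P$, and let $P'=\{x:\dist(x,P)>\rho\}$. By Fact~\ref{fact:basic}(iii),
\[
\pi_y(P)\,\pi_y(P')\le e^{-\rho^2/(4\sigma^2)}=(\eps/2)^2 .
\]
Define $f(y)=+1$ if $\pi_y(P)\ge\eps/2$, and $f(y)=-1$ otherwise. In either case, the points $x\in P\cup P'$ with $f_P(x)\ne f(y)$ have $\pi_y$-mass at most $\eps/2$. Hence
\[
\Pr[f(X+\sigma G)\ne Y]\le\err(f_P)+\eta(\rho,P)+\eps/2 .
\]
Now apply Theorem~\ref{thm:smoothed}(a) with accuracy $\eps/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nomargin}]
By Theorem~\ref{thm:margin}, it suffices to choose $\rho$ so that every concept in the class has soft margin at most $\eps/2$.

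(a) A point counted by the soft margin lies within $\rho$ of one of the $k$ hyperplanes. By Fact~\ref{fact:basic}(i), this has probability at most $2k\rho$. Take $\rho=\eps/(4k)$.

(b) We adapt Nazarov's argument for the Gaussian, as presented in \cite{KOS08}. Write one of the polyhedra as $\{S\le0\}$, where $S(x)=\max_{i\le k}(w_i\cdot x-a_i)$ and the $w_i$ are distinct unit vectors. It suffices to ensure $\mu(|S|\le\rho)\le\eps/(2m)$. For a unit vector $w$ and $u\in\R$, smoothness gives
\begin{equation}\label{eq:smooth}
V(x+uw)\le V(x)+u\,w\cdot\nabla V(x)+\beta u^2/2 .
\end{equation}
Integrating $e^{-V(x+uw)}$ over $x$ shows that $\E\,e^{-u\,w\cdot\nabla V(X)}\le e^{\beta u^2/2}$. Put $\gamma=\sqrt{2\beta\log(4mk/\eps)}$. Then $\max_iw_i\cdot\nabla V(X)\le\gamma$, except with probability $\eps/(4m)$.

Let $E$ be the set of $x$ for which this bound holds, $-\rho<S(x)\le\rho$, and the maximizing index $i(x)$ is unique. (Ties and level sets of $S$ have measure zero.) For $u\ge0$, the map $x\mapsto x+uw_{i(x)}$ keeps the maximizing index and increases $S$ by $u$. It is therefore injective and preserves volume. For $u\le1/\gamma$, it lowers the density on $E$ by a factor of at most $e^2$, by \eqref{eq:smooth}. The images of $E$ for $u=0,2\rho,4\rho,\dots$ are disjoint, so $\mu(E)\le2e^2\rho\gamma$. Take $\rho=\eps/(8e^2m\gamma)$.
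\end{proof}

\subsection{Proof of Theorem~\ref{thm:density}}

The reduction from sampling to learning posterior means is standard \cite{CCL23,BDDD24}, and \cite{GKL25} combined it with polynomial regression for Gaussian mixtures. We need to show that posterior means are covered by Lemma~\ref{lem:regress}.

\begin{lemma}\label{lem:deriv}
If $\mu$ is logconcave, $t>0$ and $|\phi|\le1$, then $\|\nabla_\theta^j\,\E_{\mu_{t,\theta}}\phi\|_\HS\le j!\,t^{-j/2}$ for all $j\ge0$ and all $\theta$.
\end{lemma}

\begin{proof}
Take expectations under $\mu_{t,\theta}$. Let $a_j(x)$ be the $j$th derivative in $v$, at $v=0$, of $e^{v\cdot x}/\E e^{v\cdot X}$. The tensor we must bound is $\E[\phi\,a_j]$. For $j\ge1$ and a symmetric tensor $S$, we have $\E a_j=0$ and
\[
\partial_{x_i}\langle S,a_j\rangle=j\,\langle S_i,a_{j-1}\rangle,
\]
where $S_i$ is the $i$th slice of $S$. Since $C_P(\mu_{t,\theta})\le1/t$, induction gives $\E\langle S,a_j\rangle^2\le(j!)^2t^{-j}\|S\|_\HS^2$. Now apply Cauchy--Schwarz.
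\end{proof}

\begin{lemma}\label{lem:blur}
Let $X$ be logconcave, let $B\ge1$, and suppose $\|\nabla^jF\|_\HS\le B^j$ everywhere for $0\le j\le d$. Put $\sigma'=1/(\sqrt8B)$. Then some $g$ satisfies $\|g\|_{\sigma'}\le3$ and $\|F(X)-T_{\sigma'}g(X)\|_2\le2^{-d}$.
\end{lemma}

\begin{proof}
Let $a=1/(4B^2)$. Let $Z_1,Z_2$ be obtained from $X$ by adding independent $N(0,aI)$ vectors. Given $Z_1$, let $p=p_{Z_1}$ be the polynomial of degree less than $d$ with $\E[\nabla^j(F-p)(X)\mid Z_1]=0$ for all $j<d$. It exists because these equations are triangular. The law of $X$ given $Z_1$ has Poincar\'e constant at most $a$. Applying the Poincar\'e inequality $d-j$ times gives
\[
\E\|\nabla^j(F-p)(X)\|_\HS^2\le a^{d-j}B^{2d}=4^{j-d}B^{2j}.
\]
In particular $\|F(X)-p(X)\|_2\le2^{-d}$ and $\E\|\nabla^jp(X)\|_\HS^2\le4B^{2j}$.

Let $\widetilde p=e^{-a\Delta/2}p$, which is again a polynomial. Then $\E[\widetilde p(Z_2)\mid X,Z_1]=p(X)$, and the Hermite expansion gives
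\[
\E\,\widetilde p(Z_2)^2=\sum_j\frac{a^j}{j!}\,\E\|\nabla^jp(X)\|_\HS^2\le4e^{1/4}<9 .
\]
The average $\overline Z=(Z_1+Z_2)/2$ has the form $X+\sigma'G$, and $Z_1-Z_2$ is independent of $(X,\overline Z)$. So $\E[\widetilde p(Z_2)\mid X,\overline Z]$ is a function $g(\overline Z)$ of $\overline Z$ alone. It satisfies $\|g\|_{\sigma'}\le3$ and $T_{\sigma'}g(X)=\E[p(X)\mid X]$. Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Let $\theta_t=tX+W_t$ with $X\sim\mu$, and let $m_t(\theta)$ be the mean of $\mu_{t,\theta}$. With $T=\sigma^{-2}$, the vector $\theta_T/T$ has the target law. Put
\[
N=\lceil nT/\eps^2\rceil,\qquad\delta=T/N,\qquad t_j=j\delta,\qquad\zeta=\eps/\sqrt{nT}.
\]

We first learn each coordinate of each $m_{t_j}$ to $L_2$ error $\zeta$. For $j=0$, use the empirical mean. Otherwise, fix $t=t_j$ and a coordinate $i$. For $b=C/\zeta$, the label $Y=\clip(X_i/b)$ satisfies $\|X_i-bY\|_2\le\zeta/2$, because $\E X_i^4\le C$. The vector $Z=\theta_t/\sqrt{t+t^2}$ has a normalized law, and we can generate $(Z,Y)$ from a sample of $\mu$. Let $F(z)=\E[Y\mid Z=z]$, and set
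\[
\eps_1=\frac{\zeta^2}{24b^2},\qquad d=\lceil\log_2(1/\eps_1)\rceil,\qquad B=d\sqrt{1+T}.
\]
By Lemma~\ref{lem:deriv}, $F$ satisfies the hypothesis of Lemma~\ref{lem:blur}. Run \textsc{FilteredRegression}$(\ell_2,\sigma',\eps_1)$ on $(Z,Y)$, with failure probability $1/(100nN)$. Since $F$ is the conditional mean of $Y$,
\[
\tfrac12\|\widehat F(Z)-F(Z)\|_2^2
=\E\,\ell_2(\widehat F,Y)-\E\,\ell_2(F,Y)
\le\eps_1+2\cdot2^{-d}\le3\eps_1 .
\]
Thus $b\widehat F(Z)$ is within $\zeta$ of the $i$th coordinate of $m_t(\theta_t)$ in $L_2$. Collecting the coordinates, we obtain bounded maps $\widehat m_j$ with
\[
\E|\widehat m_j(\theta_{t_j})-m_{t_j}(\theta_{t_j})|^2\le\eps^2/T .
\]
The total time is $\exp(\poly(\log(n/\eps)/\sigma))$.

The sampler starts at $\widehat\theta_0=0$, iterates
\[
\widehat\theta_{j+1}=\widehat\theta_j+\delta\,\widehat m_j(\widehat\theta_j)+\sqrt\delta\,G_j
\]
with independent standard Gaussians $G_j$, and outputs $\widehat\theta_N/T$. In its own filtration, $\theta_t$ is a Brownian motion with drift $m_t(\theta_t)$. This drift is a martingale, whose squared increments have total expectation at most $\E|X|^2\le n$. Girsanov's theorem and the orthogonality of martingale increments give
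\[
\mathrm{KL}\big(\theta_T\,\big\|\,\widehat\theta_N\big)
\le\frac12\sum_{j<N}\int_{t_j}^{t_{j+1}}\E\big|m_t(\theta_t)-\widehat m_j(\theta_{t_j})\big|^2dt
\le\frac12\big(\eps^2+\delta n\big)\le\eps^2 .
\]
The theorem follows from Pinsker's inequality.
\end{proof}

\appendix
\section{Stability of the Covariance}\label{app:stable}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Write $A_u=A_\pi(u,\theta_u)$, and let $Z$ be a centered sample from $\pi_{u,\theta_u}$. For a Brownian motion $B$, the covariance satisfies \cite[equation (29)]{BK25c}
\[
dA_u=\sum_iH_i\,dB_i-A_u^2\,du,\qquad H_i=\E[Z_i\,ZZ^\top].
\]
For a unit vector $w$, put $S=\sum_iw_iH_i$. Symmetry of the third moment tensor gives $\sum_i|H_iw|^2=\|S\|_\HS^2$. By Cauchy--Schwarz and Theorem~\ref{thm:kls},
\[
\|S\|_\HS^2=\Cov(w\cdot Z,\,Z^\top SZ)
\le\|A_u\|^{1/2}\big(4C_0\log n\,\|A_u\|^2\,\|S\|_\HS^2\big)^{1/2}.
\]
Hence $\|\sum_iH_i^2\|\le4C_0\log n\,\|A_u\|^3$.

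Stop the process when $\|A_u-A_0\|$ first reaches $a/4$. Until then, $\|\sum_iH_i^2\|\le\Gamma:=8C_0a^3\log n$. The drift accumulated by time $t$ has norm at most $2a^2t\le a/8$.

Let $M_u$ be the stopped martingale part. The second derivative of $\tr e^M$ in a symmetric direction $H$ is at most $\tr(e^MH^2)$. By It\^o's formula, $e^{-\kappa^2\Gamma u/2}\tr e^{\kappa M_u}$ is therefore a supermartingale for every real $\kappa$. The maximal inequality with $\kappa=\pm a/(8\Gamma t)$ gives
\[
\Pr\Big[\sup_{u\le t}\|M_u\|\ge a/8\Big]\le2n\exp\Big(-\frac{a^2}{128\,\Gamma t}\Big)\le0.01
\]
when $t\le c/(a\log^2n)$. Outside this event, the process has not stopped by time $t$.
\end{proof}

\end{document}
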